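# The Cost of a Black Box: Optimal Distribution Restoration from Lossy Measurements and Limited Clean Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Clean data are often scarce, while corrupted data are plentiful and the corruption can be simulated but not written down. SFBD-OMNI (Lu, Yu & Lo, 2025) addresses this setting, with guarantees that assume infinite data and exact posteriors. We determine what the problem costs with finite resources. Let the clean distribution belong to a $k$-dimensional convex family, and let the corruption be an arbitrary unknown Markov kernel. Suppose that a discriminator class of complexity $d$ detects all but $r$ directions of the family with sensitivity $\sigma$. We show that total variation error $\varepsilon$ is achieved with $O(r/\varepsilon^2)$ clean samples, $O(k/(\sigma\varepsilon)^2)$ corrupted samples, and $O(k/(\sigma\varepsilon)^2)+\tilde O((k+d)/\sigma^2)$ calls to the black box. In the worst case, both sample sizes are optimal up to absolute constants, even for a learner that knows the corruption, and the number of calls is optimal up to logarithmic factors in its second term. Calls fixed in advance can require $\Omega(kd/\sigma^2)$. The method also tests whether recovery is possible before any real data are collected.

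## 1 Introduction

Generative models can be trained on corrupted observations. Bora et al. (2018) did so with adversarial training, and later work developed diffusion-based methods for masking and Gaussian noise (Daras et al., 2023; Lu, Wu & Yu, 2025). SFBD-OMNI (Lu, Yu & Lo, 2025) removes the need for a formula for the corruption. It uses many corrupted samples, a few clean samples, and a simulator that corrupts any input on request.

Its authors observe that an injective corruption need not permit recovery in practice, and they report that a few clean samples can compensate for a non-injective one. Their analysis concerns the population iteration, so it does not quantify either observation. It also does not count simulator calls, which are expensive when the simulator is a physical instrument or a large computation.

This leaves a basic question: *how many clean samples, corrupted samples and black-box calls does restoration require?* The difficulty is that the learner does not know which directions the corruption erases, or which features of a corrupted sample reveal the others. Both must be discovered from the black box.

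We answer this question for finite-dimensional families on arbitrary sample spaces. With the parameters of the abstract, and omitting absolute constants, the answer is as follows.

| Resource | Sufficient (Thm 1) | Necessary in the worst case (Thm 2) |
|---|---|---|
| Clean samples | $r/\varepsilon^2$ | $r/\varepsilon^2$ |
| Corrupted samples | $k/(\sigma\varepsilon)^2$ | $k/(\sigma\varepsilon)^2$ |
| Black-box calls | $k/(\sigma\varepsilon)^2+(k+d)\log^5(16k/\varepsilon)/\sigma^2$ | $k/(\sigma\varepsilon)^2+d/\sigma^2$ |

The last two lower bounds apply unless there are of order $k/\varepsilon^2$ clean samples, which would suffice on their own.

Clean samples are therefore needed only for the dimensions that the corruption loses. The size of the discriminator class does not affect the amount of real data. It is paid for in simulator calls, additively, and with no factor $1/\varepsilon^2$. The upper bounds come from an algorithm that we call *Reweighted Subspace Peeling* (RSP). Appx A discusses earlier work and the origin of the tools we use.

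## 2 Preliminary

We write $C,c$ for positive absolute constants that may change between occurrences, and $|\cdot|$ for a Euclidean norm. Errors are measured in $\|\cdot\|_1$, which is twice the total variation distance.

**Clean and corrupted distributions.** Clean samples lie in a $\sigma$-finite measure space $(\mathcal X,\mathrm dx)$, and corrupted samples in a measurable space $\mathcal Y$. Let $\mathcal P$ be a closed convex set of probability densities on $\mathcal X$ such that
$$U=\operatorname{span}(\mathcal P-\mathcal P)$$
has finite dimension $k\ge1$. Examples include all distributions on $k+1$ points, mixtures of $k+1$ linearly independent densities, and finite series expansions. The corruption is a Markov kernel from $\mathcal X$ to $\mathcal Y$, and $\mathcal T$ denotes its action on signed measures. For a bounded scalar or vector function $L$ on $\mathcal Y$, we write $L\nu=\int L\,\mathrm d\nu$.

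**Discriminators.** Let $\mathcal G$ be a countable class of measurable functions $\mathcal Y\to[-1,1]$, and put $\|\nu\|_{\mathcal G}=\sup_{g\in\mathcal G}|g\nu|$. We say that $\mathcal G$ has *complexity at most $d$* if, for independent uniform signs $\eta_i$,
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\eta_ic_i\,g(y_i)\Big|\le\Big(d\sum_ic_i^2\Big)^{1/2}\tag{1}$$
for all finite sequences $c_i\in\mathbb R$ and $y_i\in\mathcal Y$. A finite class has complexity at most $2\log(2\,\#\mathcal G)$. A class of VC dimension or pseudo-dimension $V\ge1$ has complexity at most $CV$ (van der Vaart & Wellner, 1996, Secs 2.2 and 2.6).

**Weights.** A *weight* is an integrable $w\ge0$ for which
$$\|\delta\|_w^2=\int\frac{\delta(x)^2}{w(x)}\,\mathrm dx$$
is finite on $U$, with $0/0=0$. The sum of the absolute values of a basis of $U$ is an example. Increasing $w$ decreases $\|\cdot\|_w$, and Cauchy–Schwarz gives
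$$\|\delta\|_1^2\le\|w\|_1\,\|\delta\|_w^2.\tag{2}$$
We write $\operatorname{dist}_1$ and $\operatorname{dist}_w$ for distances in the two norms. All selections made below can be taken measurable.

## 3 Black-Box Restoration Problem

The learner knows $\mathcal P$, $\mathcal G$ and $d$, but neither $\mathcal T$ nor $p_{\rm data}\in\mathcal P$. It receives $n$ samples from $p_{\rm data}$ and $N$ samples from $q=\mathcal Tp_{\rm data}$, all independent. It may also make $M$ adaptive *queries*. Each query submits a point $x$ and returns a fresh corruption of $x$.

### 3.1 Identifiability

Lu, Yu & Lo (2025, Prop 1) use injectivity of $\mathcal T$ as the criterion for identifiability. We need a quantitative version that also covers lossy corruptions.

**Definition 1.** The corruption is *$(r,\sigma)$-identifiable* if some subspace $E\subseteq U$ of dimension at most $r$ satisfies
$$\|\mathcal T\delta\|_{\mathcal G}\ge\sigma\operatorname{dist}_1(\delta,E)\qquad\text{for all }\delta\in U.$$

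The subspace $E$ is not known to the learner. Every corruption satisfies the definition with $E=\{\delta:\|\mathcal T\delta\|_{\mathcal G}=0\}$ and some $\sigma>0$, because norms on $U/E$ are equivalent. For grayscale conversion, $E$ would contain the changes that affect only colour. For a blur, one may also place the finest details in $E$ in exchange for a larger $\sigma$.

### 3.2 Sample and Query Complexity

Our main result is the following. Proofs are given in Appx B–D.

**Theorem 1 (Upper bound).** *Let $0\le r\le k$ and $\sigma,\varepsilon\in(0,1]$, and put $\Lambda=\log_2(16k/\varepsilon)$. There is a learner, given these parameters, that uses*
$$n\le\frac{Cr}{\varepsilon^2},\qquad N\le\frac{Ck}{\sigma^2\varepsilon^2},\qquad M\le\frac{Ck}{\sigma^2\varepsilon^2}+\frac{C(k+d)\Lambda^5}{\sigma^2},$$
*and either rejects or returns some $\hat p\in\mathcal P$. It has the following properties.*

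*(a) For every corruption and every $p_{\rm data}\in\mathcal P$, the probability of returning $\hat p$ with $\|\hat p-p_{\rm data}\|_1>\varepsilon$ is at most $1/10$.*

*(b) If the corruption is $(r,\sigma)$-identifiable, the probability of rejecting is at most $1/10$.*

*The decision to reject uses neither the clean nor the corrupted samples.*

Part (a) assumes nothing about the corruption. The learner therefore also tests, from the black box alone, whether a proposed data budget is enough.

Call a learner *$(r,\sigma,\varepsilon)$-accurate* if it has error at most $\varepsilon$ with probability at least $4/5$, for every $p_{\rm data}\in\mathcal P$ and every $(r,\sigma)$-identifiable corruption. The learner of Thm 1 has this property.

**Theorem 2 (Lower bound).** *Let $0\le r\le k/2$, $d\ge5k$, $0<\sigma\le1/4$ and $0<\varepsilon\le1/80$. There are a family $\mathcal P$ of dimension $k$ and a class $\mathcal G$ of complexity at most $d$ for which every $(r,\sigma,\varepsilon)$-accurate learner has $n\ge cr/\varepsilon^2$. If $n\le ck/\varepsilon^2$, it also has*
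$$N\ge\frac{ck}{\sigma^2\varepsilon^2},\qquad M\ge\frac{ck}{\sigma^2\varepsilon^2}+\frac{cd}{\sigma^2}.$$
*The bounds on $n$ and $N$ hold even if $\mathcal T$ is known. The bound on $M$ holds however large $N$ is.*

The additive dependence on $k$ and $d$ requires adaptive queries.

**Proposition 1 (Fixed queries).** *Let $d\ge Ck$ and $0<\sigma\le1/8$. There are $\mathcal P$ of dimension at most $k$ and $\mathcal G$ of complexity at most $d$ with the following property. A $(0,\sigma,1/2)$-accurate learner that has $n=0$ and fixes its query points in advance, possibly at random, needs $M\ge ckd/\sigma^2$.*

## 4 Two Tools for Inverting a Black Box

The first tool chooses where to query. The second turns discriminators into a bounded approximate inverse of $\mathcal T$.

### 4.1 Flat Weights

For a subspace $F\subseteq U$ with a $\|\cdot\|_w$-orthonormal basis $(u_i)$, let
$$\Gamma_{F,w}(x)=\sum_iu_i(x)^2=\sup\{u(x)^2:u\in F,\ \|u\|_w\le1\}.$$
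We call $F$ *$m$-flat* for $w$ if $\Gamma_{F,w}\le mw^2$. In that case the orthogonal projection $P:U\to F$ has the form
$$P\delta=\int s(x)\,\delta(x)\,\mathrm dx,\qquad s(x)=\sum_i\frac{u_i(x)}{w(x)}\,u_i\in F,\qquad\|s(x)\|_w^2\le m.\tag{3}$$
Averaging $s$ over $n$ clean samples thus estimates the component in $F$ with mean squared error at most $m/n$.

**Proposition 2 (Flattening).** *For every weight $w$, subspace $F\subseteq U$ and $m>0$, there is a weight $w'=\mathrm{Flat}(w,F,m)$ such that $w'\ge w$, $\|w'\|_1\le\|w\|_1+\dim F/m$, and $F$ is $m$-flat for $w'$.*

For the rest of this section, let $\|w\|_1\le2$ and let $U$ be $k$-flat for $w$. A *table* of size $B$ from $w$ consists of independent inputs $X_i\sim w/\|w\|_1$ and the responses $Y_i$ of the black box. It defines an unbiased estimate $\hat{\mathcal T}$ of $\mathcal T$ on $U$ through
$$L\hat{\mathcal T}\delta=\frac{\|w\|_1}{B}\sum_{i=1}^B\frac{\delta(X_i)}{w(X_i)}\,L(Y_i).$$
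For fixed $L$ and $\delta$, the second moment of one summand gives
$$\mathbb E|L(\hat{\mathcal T}-\mathcal T)\delta|^2\le\frac2B\,\sup_y|L(y)|^2\,\|\delta\|_w^2.\tag{4}$$

**Proposition 3 (Uniform accuracy).** *Let $\Delta=\sup\{\|(\hat{\mathcal T}-\mathcal T)\delta\|_{\mathcal G}:\delta\in U,\ \|\delta\|_w\le1\}$. If $B\ge k\log k$, then $\mathbb E\Delta^2\le C(k+d)/B$.*

The ratio $\|\delta\|_w/\|\delta\|_1$ can be of order $\sqrt k$. A single table of size about $(k+d)/\sigma^2$ can therefore miss concentrated directions, which is the obstruction behind Prop 1.

### 4.2 From Discriminators to Features

**Proposition 4 (Approximate inverse).** *Let $H$ be a finite-dimensional Euclidean space, let $s:\mathcal X\to H$ satisfy $|s|^2\le m$, and put $S\delta=\int s\,\delta\,\mathrm dx$. Let $\gamma,\sigma\in(0,1]$ and $r\le\gamma^4m$. From any table one can construct $L:\mathcal Y\to H$ with*
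$$\sup_y|L(y)|\le4\sqrt m/\sigma\tag{5}$$
*such that the following holds. If $\mathcal T$ is $(r,\sigma)$-identifiable and $\Delta\le\gamma\sigma$, then the map $S-L\mathcal T:(U,\|\cdot\|_w)\to H$ has at most $2000\gamma m$ singular values exceeding $\frac23\sqrt\gamma$.*

A statistic of clean samples can thus be replaced by a statistic of corrupted samples, apart from a few directions. The bound on its size grows by the factor $4/\sigma$, whatever the dimension of $H$.

## 5 Reweighted Subspace Peeling

**The idea.** RSP maintains an estimate $p^t$ and a weight $v^t$ of mass one, and contracts $\|p_{\rm data}-p^t\|_{v^t}$ down to the sampling noise. Directions that the current table resolves are corrected using corrupted data. Outside roughly $r$ dimensions, the remaining directions are concentrated where the weight is small. Raising the weight there costs little mass, shrinks their norm, and sends the next queries towards them. By (2), every such norm dominates $\|\cdot\|_1$, so changing the norm also counts as progress.

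**Schedules.** Put $m_j=2^{-j}k$ and $c_0=1/8000$. A *schedule* is an integer $0\le J\le1+\log_2k$ together with pairs $(r_j,\sigma_j)$, $0\le j<J$, where $\sigma_j\in(0,1]$ and
$$\sum_{j<J}(r_j/m_j)^{1/4}\le c_0/2.\tag{6}$$
Let $\gamma_j=(r_j/m_j)^{1/4}+c_0/(2J)$ and $\sigma_*=\min_j\sigma_j$. The algorithm runs for $K=\lceil\Lambda\rceil$ rounds. All tables have size $B=\lceil C_0(k+d)\Lambda^3/\sigma_*^2\rceil$, for a large absolute constant $C_0$. We write $P_j,s_j$ for the objects in (3) associated with $(F_j,w_j)$. If $J=0$, all queries are skipped.

> **Algorithm 1: RSP**
>
> **Input:** clean samples $x^{(1)},\dots,x^{(n)}$, the empirical distribution $\hat q$ of the corrupted samples, a schedule, and $\varepsilon$.
>
> Choose any $p^0\in\mathcal P$ and any weight $v$ of mass one. Let $v^0$ be $\mathrm{Flat}(v,U,k)$ normalized to mass one. For $t=0,\dots,K-1$, perform Steps 1–6.
>
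> *Calibration, using only the black box*
>
> 1. Set $F_0=U$ and $w_0=\mathrm{Flat}(v^t,U,k)$. Draw a training table from $w_0$.
> 2. For $j=0,\dots,J-1$:
>    - Apply Prop 4 to the training table, with $H=(F_j,\|\cdot\|_{w_j})$ and $s_j,m_j,r_j,\sigma_j,\gamma_j$, to obtain $L_j$.
>    - Draw a fresh table $\hat{\mathcal T}_j$ from $w_0$. Set $R_j=P_j-L_j\hat{\mathcal T}_j$, as a map $(U,\|\cdot\|_{w_0})\to H$.
>    - Let $F_{j+1}\subseteq F_j$ be spanned by the left singular vectors of $R_j$ whose singular values exceed $\sqrt{\gamma_j}$.
>    - Set $w_{j+1}=\mathrm{Flat}(w_j,F_{j+1},m_{j+1})$.
> 3. Reject if $\sum_{j=1}^J\dim F_j/m_j>1$. Otherwise set $v^{t+1}=w_J/\|w_J\|_1$.
>
> *Correction*
>
> 4. Query the black box at $N_t=\lceil2^{t+1-K}N\rceil$ independent draws from $p^t$. Let $\tilde q$ be the empirical distribution of the responses.
> 5. Set $z_0=0$ and $z_{j+1}=(I-P_j)z_j+L_j(\hat q-\tilde q)$ for $j<J$. If $m_J<1$, set $z=z_J$. Otherwise set
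> $$z=(I-P_J)z_J+\frac1n\sum_is_J(x^{(i)})-\int s_J\,p^t\,\mathrm dx.$$
> 6. Let $p^{t+1}$ be the point of $\mathcal P$ nearest to $p^t+z$ in $\|\cdot\|_{w_J}$.
>
> **Output:** $\hat p=p^K$.

The calibration steps never use $p^t$ or the real data, so all of them can be run in advance.

**Theorem 3 (Guarantee for any schedule).** *Suppose that*
$$\mathcal V:=\frac{m_J}{n}+\sum_{j<J}\frac{m_j}{\sigma_j^2N}\le c\,\varepsilon^2,$$
*where the first term is omitted if $m_J<1$. Then RSP satisfies Thm 1(a). If $\mathcal T$ is $(r_j,\sigma_j)$-identifiable for every $j<J$, RSP rejects with probability at most $1/10$. For $J\ge1$, it makes at most $2N+C(k+d)\Lambda^5/\sigma_*^2$ queries.*

Thm 1 follows from a constant schedule. Varying the schedule handles corruptions such as blur, whose sensitivity decays gradually.

**Corollary 1.** *Suppose $\mathcal T$ is $(r,\sigma(r))$-identifiable for each $0\le r<k$, with given numbers $\sigma(r)\in[0,1]$. Let*
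$$\omega^2=\max_{0\le r<k}\frac{r+1}{n+N\sigma(r)^2}.$$
*If $\varepsilon:=C\omega\log^{5/2}(2k)\le1$, then RSP with a suitable schedule has error at most $\varepsilon$ with probability at least $4/5$. It makes at most $2N+CN(k+d)\omega^2\Lambda^5$ queries.*

In this bound, a corrupted sample counts as $\sigma(r)^2$ clean samples in the $r+1$ least visible directions.

**Comparison to existing methods.** Like SFBD-OMNI, RSP alternates between training on simulated pairs and updating the clean distribution. SFBD-OMNI trains on its current estimate and mixes clean samples into every direction. RSP trains where the inverse is still poor, and uses clean samples only in the final subspace $F_J$. Matching $\hat q$ against all of $\mathcal G$, as in AmbientGAN, leads by uniform convergence to a requirement of order $d/(\sigma\varepsilon)^2$ corrupted samples. RSP avoids this cost because its features are chosen without real data.

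## 6 Discussion

For finite-dimensional families, black-box access to the corruption has the same worst-case cost in real data as full knowledge of it. The missing knowledge is paid for in simulator calls, whose number we determine up to logarithmic factors. The result also makes precise the claim that a few clean samples can repair a lossy corruption: their number is governed by the lost dimension $r$.

The guarantees are information-theoretic. We do not give an efficient implementation of Prop 4, and we do not claim that SFBD-OMNI attains these bounds. The parameter $k$ is a linear dimension, which for a neural generator can far exceed the number of parameters. The lower bounds hold for particular $\mathcal P$ and $\mathcal G$, and other choices can be easier. Whether the factor $\Lambda^5$ can be removed remains open.

## A Related Work

Iterative methods for general corruptions were developed by Bai et al. (2024), Hosseintabar et al. (2025), Modi et al. (2025), and Lu, Yu & Lo (2025). Their convergence results assume exact posteriors or treat the error of the learned model as a given quantity. Lu, Wu & Yu (2025) and Daras et al. (2025) study sample complexity under known Gaussian noise. When $\mathcal T$ is known, the sample sizes in Thm 1 can be obtained by minimum-distance estimation in the manner of Yatracos (1985). Juditsky & Nemirovski (2020) treat general known observation operators.

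The closest finite-sample results for an unknown kernel concern label shift (Lipton et al., 2018; Azizzadenesheli et al., 2019; Dussap et al., 2023). There $\mathcal X$ is finite, the labelled pairs are drawn in advance, and the bounds depend on the conditioning of a given classifier or feature map. Here the features must be learned, and the corruption may have an unknown null space. Gerber & Polyanskiy (2024) determine the trade-off between real and simulated samples for testing two hypotheses in several classical models.

Adaptive sampling also replaces $kd$ by $k+d$ in multi-distribution learning (Blum et al., 2017; Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024). That problem asks for one predictor for $k$ distributions, and in its agnostic form $d$ is multiplied by $1/\varepsilon^2$. Our problem requires inverting the corruption on a whole family, with $d$ entering only a nearly accuracy-independent term.

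Several ingredients are classical. Prop 2 is a variant of the change of density of Lewis (1978), proved with an iteration similar to that of Cohen & Peng (2015). Sampling from such densities is standard in weighted least squares (Cohen & Migliorati, 2017). The Gaussian sign representation in Prop 4 comes from the little Grothendieck theorem (see Pisier, 2012). Comparing real and simulated statistics is the principle of indirect inference (Gouriéroux et al., 1993).

## B Theoretical Results Related to the Two Tools

**Proof of Prop 2.** Set $w^0=w$ and $w^{i+1}=\max\{w,(\Gamma_{F,w^i}/m)^{1/2}\}$. The function $\Gamma_{F,w}$ increases with $w$, so this sequence is increasing. Since $\int\Gamma_{F,w^i}/w^i=\dim F$, Cauchy–Schwarz gives
$$\|w^{i+1}\|_1\le\|w\|_1+\big(\|w^i\|_1\dim F/m\big)^{1/2}.$$
The masses are therefore bounded, and the sequence has an integrable limit $w'$.

The Gram matrices of a fixed basis of $F$ converge by dominated convergence, and their limit is invertible by (2). Hence $\Gamma_{F,w^i}\to\Gamma_{F,w'}$, and
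$$w'=\max\{w,(\Gamma_{F,w'}/m)^{1/2}\}.$$
This proves flatness. On the set $\{w'>w\}$ we have $w'=\Gamma_{F,w'}/(mw')$, whose integral is at most $\dim F/m$. ∎

**Proof of Prop 3.** Let $(u_l)$ be a $\|\cdot\|_w$-orthonormal basis of $U$. Put
$$a_i=\|w\|_1\big(u_l(X_i)/w(X_i)\big)_{l\le k},\qquad\Sigma=\sum_ia_ia_i^\top.$$
Then $|a_i|^2\le4k$ and $\mathbb E\Sigma\preceq2BI$. For a sum $\Sigma$ of independent positive semidefinite $k\times k$ matrices of norm at most $b$, the matrix Chernoff bound states that $\mathbb E\|\Sigma\|\le(e-1)\|\mathbb E\Sigma\|+b\log k$ (Tropp, 2015, Thm 5.1.1). Thus $\mathbb E\|\Sigma\|\le8B$.

By symmetrization,
$$\mathbb E\Delta^2\le\frac4{B^2}\,\mathbb E\sup_{|v|=1}Z_v^2,\qquad Z_v=\sup_g\Big|\sum_i\eta_i\langle v,a_i\rangle g(Y_i)\Big|.$$
Condition on the table. For a unit vector $v$, (1) and the bounded differences inequality give
$$\Pr\big(Z_v>(\sqrt d+\tau)\|\Sigma\|^{1/2}\big)\le e^{-\tau^2/2}.$$
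As $Z_v$ is a seminorm in $v$, its supremum on the sphere is at most twice its maximum on a $1/2$-net, which can be chosen with at most $5^k$ points. A union bound and integration give $\mathbb E_\eta\sup_vZ_v^2\le C(d+k)\|\Sigma\|$. Averaging over the table finishes the proof. ∎

**Proof of Prop 4.** For a linear functional on $U$, let $\|\cdot\|_1^*$ and $\|\cdot\|_w^*$ be the dual norms. By (2), $\|\cdot\|_w^*\le\sqrt2\,\|\cdot\|_1^*$. Let $\bar{\mathcal G}$ be the convex hull of $\mathcal G\cup-\mathcal G$.

*Step 1: scalar functionals.* Choose a subspace $\hat E$ of dimension at most $r$ with
$$\sigma\operatorname{dist}_1(\delta,\hat E)\le\|\hat{\mathcal T}\delta\|_{\mathcal G}+\gamma\sigma\|\delta\|_w\qquad\text{for all }\delta\in U.\tag{7}$$
If there is none, set $L=0$. If $\mathcal T$ is $(r,\sigma)$-identifiable and $\Delta\le\gamma\sigma$, the subspace $E$ of Definition 1 satisfies (7), so a choice exists.

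Suppose $f$ vanishes on $\hat E$ and $\|f\|_1^*\le1$. Then $\sigma f(\delta)$ is at most the right side of (7). That side is the support function of the convex set
$$\{g\hat{\mathcal T}+h:\ g\in\bar{\mathcal G},\ \|h\|_w^*\le\gamma\sigma\}.$$
By separation, $\sigma f$ lies in the closure of this set. We can therefore select $g\in\bar{\mathcal G}$ with $\|\sigma f-g\hat{\mathcal T}\|_w^*\le2\gamma\sigma$. When $\Delta\le\gamma\sigma$, this implies
$$\|f-\sigma^{-1}g\mathcal T\|_w^*\le3\gamma.\tag{8}$$

*Step 2: bounded representation of $S$.* Let $\xi$ be a standard Gaussian vector in $H$, put $b=\sqrt{\pi m/2}$, and define
$$f_\xi(\delta)=\sqrt{\pi/2}\int|s(x)|\,\operatorname{sgn}\langle\xi,s(x)\rangle\,\delta(x)\,\mathrm dx.$$
Then $\|f_\xi\|_1^*\le b$. Since $\mathbb E[\xi\operatorname{sgn}\langle\xi,u\rangle]=\sqrt{2/\pi}\,u$ for unit vectors $u$, we have $S\delta=\mathbb E[\xi f_\xi(\delta)]$.

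*Step 3: removal of $\hat E$.* The restrictions $f_\xi|_{\hat E}$ lie in a ball of radius $b$ in the dual of $(\hat E,\|\cdot\|_1)$. By the volume bound, they have a $\gamma b$-net $f^1|_{\hat E},\dots,f^Q|_{\hat E}$, chosen among themselves, with
$$Q\le(1+2/\gamma)^r\le e^{2r/\gamma}.$$
Let $\iota(\xi)$ be the index of a nearest net point. By Hahn–Banach, there is a functional $h_\xi$ that agrees with $f_\xi-f^{\iota(\xi)}$ on $\hat E$ and has $\|h_\xi\|_1^*\le\gamma b$.

Apply Step 1 to $(f_\xi-f^{\iota(\xi)}-h_\xi)/(3b)$ to obtain $g_\xi$, and set
$$L(y)=\frac{3b}\sigma\,\mathbb E[\xi\,g_\xi(y)].$$
Bessel's inequality states that $|\mathbb E[\xi Z]|^2\le\mathbb EZ^2$. It gives $|L|\le3b/\sigma$, which proves (5) for every table and every corruption.

*Step 4: the residual.* Now assume identifiability and $\Delta\le\gamma\sigma$. By (8), the functional
$$h'_\xi=f_\xi-f^{\iota(\xi)}-(3b/\sigma)\,g_\xi\mathcal T$$
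satisfies $\|h'_\xi\|_w^*\le(9+\sqrt2)\gamma b\le11\gamma b$. We have $S-L\mathcal T=R'+R''$, where
$$R'\delta=\mathbb E[\xi\,h'_\xi(\delta)],\qquad R''\delta=\mathbb E[\xi\,f^{\iota(\xi)}(\delta)].$$
Summing Bessel's inequality over an orthonormal basis of $U$ bounds the Hilbert–Schmidt norm:
$$\|R'\|_{\rm HS}^2\le121\gamma^2b^2\le191\gamma^2m.$$

For $R''$, let $\rho_l=\Pr(\iota=l)$ and $\bar\xi_l=\mathbb E[\xi\mid\iota=l]$, omitting indices with $\rho_l=0$. By Jensen's inequality,
$$e^{|\bar\xi_l|^2}\le\mathbb E\big[e^{\langle\bar\xi_l,\xi\rangle}\mid\iota=l\big]\le e^{|\bar\xi_l|^2/2}/\rho_l.$$
Hence $\sum_l\rho_l|\bar\xi_l|^2\le2\sum_l\rho_l\log(1/\rho_l)\le2\log Q\le4\gamma^3m$. The map $R''=\sum_l\rho_l\,\bar\xi_l\otimes f^l$ is a sum of rank-one maps, so its nuclear norm is at most
$$\sqrt2\,b\sum_l\rho_l|\bar\xi_l|\le4\gamma^{3/2}m.$$

Let $\#(A;\theta)$ be the number of singular values of $A$ exceeding $\theta$. Weyl's inequality gives
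$$\#(A+A';\theta+\theta')\le\#(A;\theta)+\#(A';\theta').\tag{9}$$
The two norm bounds give $\#(R';\sqrt\gamma/3)\le1719\gamma m$ and $\#(R'';\sqrt\gamma/3)\le12\gamma m$. The claim follows from (9). ∎

## C Theoretical Results Related to RSP

**Proof of Thm 3.** In every round, $\|w_0\|_1\le2$ and $U$ is $k$-flat for $w_0$. Also, $F_j$ is $m_j$-flat for $w_j$, $r_j\le\gamma_j^4m_j$, and $\sum_j\gamma_j\le c_0$. The results of Sec 4 therefore apply. The number of queries is at most $K(J+1)B+2N+K$, which gives the stated bound.

**Probability of rejection.** There is nothing to prove if $J=0$. Otherwise, assume identifiability at every level, and condition on the earlier rounds. Since $\gamma_j\ge c_0/(2J)$, Prop 3 shows that the training table has $\Delta\le\min_j\gamma_j\sigma_j$, except with probability at most $C(k+d)J^2/(B\sigma_*^2)$.

On this event, Prop 4 applies at all levels, because its conclusion holds for every $s$. Write $R_j=(P_j-L_j\mathcal T)-L_j(\hat{\mathcal T}_j-\mathcal T)$. By (9),
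$$\dim F_{j+1}\le2000\gamma_jm_j+\frac9{\gamma_j}\|L_j(\hat{\mathcal T}_j-\mathcal T)\|_{\rm HS}^2.$$
Dividing by $m_{j+1}=m_j/2$ and summing gives
$$\sum_{j=1}^J\frac{\dim F_j}{m_j}\le\frac12+Z,\qquad Z=18\sum_{j<J}\frac{\|L_j(\hat{\mathcal T}_j-\mathcal T)\|_{\rm HS}^2}{\gamma_jm_j}.$$
The table $\hat{\mathcal T}_j$ is drawn after $L_j$ and $w_j$ are fixed. By (4) and (5),
$$\mathbb E\|L_j(\hat{\mathcal T}_j-\mathcal T)\|_{\rm HS}^2\le\frac{32km_j}{\sigma_j^2B}.$$
Markov's inequality gives $\Pr(Z>1/2)\le CkJ^2/(B\sigma_*^2)$. Summing over the $K$ rounds bounds the probability of rejection by $C/C_0$, which is at most $1/10$ for large $C_0$.

**Error in one round.** From now on, $\mathcal T$ is arbitrary. Write $p=p_{\rm data}$ and $e=p-p^t\in U$. Define
$$D_j=\|(I-P_j)(e-z_j)\|_{w_j}=\operatorname{dist}_{w_j}(e-z_j,F_j),$$
so that $D_0=0$. For $j<J$, put
$$\zeta_j=L_j(\hat{\mathcal T}_j-\mathcal T)e-L_j(\hat q-\mathcal Tp)+L_j(\tilde q-\mathcal Tp^t).\tag{10}$$
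The definitions of $R_j$ and $z_{j+1}$ give
$$e-z_{j+1}=(I-P_j)(e-z_j)+(R_je+\zeta_j).$$
The first term is $w_j$-orthogonal to $F_j$. The second lies in $F_j$, which contains $F_{j+1}$. By the choice of $F_{j+1}$, we have $\operatorname{dist}_{w_j}(R_je,F_{j+1})\le\sqrt{\gamma_j}\,\|e\|_{w_0}$. Since $w_{j+1}\ge w_j$, Pythagoras' theorem yields
$$D_{j+1}^2\le\operatorname{dist}_{w_j}(e-z_{j+1},F_{j+1})^2\le D_j^2+2\gamma_j\|e\|_{w_0}^2+2\|\zeta_j\|_{w_j}^2.$$

Suppose the round does not reject. Then $\|w_J\|_1\le3$ by Prop 2. If $m_J<1$, Step 3 forces $F_J=\{0\}$, and we set $\zeta_J=0$. Otherwise set
$$\zeta_J=\int s_Jp\,\mathrm dx-\frac1n\sum_is_J(x^{(i)})\in F_J.$$
In both cases, $e-z=(I-P_J)(e-z_J)+\zeta_J$, and the two terms are $w_J$-orthogonal.

Projection onto the convex set $\mathcal P$ does not increase the distance to $p$. Normalizing $w_J$ multiplies squared norms by at most 3. Since $w_0\ge v^t$, we obtain
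$$\|p-p^{t+1}\|_{v^{t+1}}^2\le6c_0\|e\|_{v^t}^2+6\sum_{j\le J}\|\zeta_j\|_{w_j}^2.\tag{11}$$

**Contraction.** Let $A_t$ be the event that no round before $t$ rejects, and let
$$\Phi_t=\mathbb E\big[\|p-p^t\|_{v^t}^2\,\mathbf 1_{A_t}\big].$$
We bound the second moments of the terms in (10) separately, on $A_t$.

- Condition on the real data and on everything drawn before $\hat{\mathcal T}_j$. This fixes $e$, $L_j$ and $w_j$. By (4) and (5), the first term has second moment at most $32m_j\|e\|_{v^t}^2/(\sigma_j^2B)$.
- The calibration is independent of the real data. Conditioning on it, the second term has second moment at most $16m_j/(\sigma_j^2N)$. Likewise, (3) gives $\mathbb E\|\zeta_J\|_{w_J}^2\le m_J/n$ when $m_J\ge1$.
- Condition on everything drawn before Step 4. The third term has second moment at most $16m_j/(\sigma_j^2N_t)$.

Combine these using $|a+b+c|^2\le3(|a|^2+|b|^2+|c|^2)$. This needs no independence between the terms, so reusing the real data across rounds is valid. Since $A_{t+1}\subseteq A_t$ and $\sum_jm_j\le2k$, (11) gives
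$$\Phi_{t+1}\le\Big(6c_0+\frac{C}{C_0}\Big)\Phi_t+C\,2^{K-1-t}\mathcal V\le\frac14\Phi_t+C\,2^{K-1-t}\mathcal V.$$
Applying (3) with $F=U$ gives $\Phi_0\le2k\|p-p^0\|_1^2\le8k$. Therefore
$$\Phi_K\le8k\,4^{-K}+C\mathcal V\le\frac{\varepsilon^2}{32}+C\mathcal V\le\frac{\varepsilon^2}{10},$$
provided the constant $c$ in the hypothesis is small enough. By (2) and Markov's inequality, the probability that $A_K$ holds and $\|p^K-p\|_1>\varepsilon$ is at most $1/10$. ∎

**Proof of Thm 1.** Take $(r_j,\sigma_j)=(r,\sigma)$. If $r=0$, let $J=1+\lfloor\log_2k\rfloor$, so that $m_J<1$. If $r\ge1$, let $J$ be the least nonnegative integer with $m_J\le C_1r$. Then
$$\sum_{j<J}(r/m_j)^{1/4}\le\frac{C_1^{-1/4}}{1-2^{-1/4}},$$
so (6) holds for a large absolute constant $C_1$. We have $\mathcal V\le C_1r/n+2k/(\sigma^2N)$, with the first term absent when $r=0$. Apply Thm 3 with $n=\lceil Cr/\varepsilon^2\rceil$ and $N=\lceil Ck/(\sigma\varepsilon)^2\rceil$. ∎

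**Proof of Cor 1.** Put $Q=(2(1+\log_2k)/c_0)^4$, $r_j=\lfloor m_j/Q\rfloor$ and $\sigma_j=\sigma(r_j)$. Let $J$ be the first index for which $m_J<1$ or $N\sigma_J^2\le n$. Then (6) holds.

Since $m_j\le Q(r_j+1)$, each of the at most $J+1$ terms of $\mathcal V$ is at most $2Q\omega^2$. Thus $\mathcal V\le C\omega^2\log^5(2k)$. For $j<J$ we also have $2N\sigma_j^2\ge n+N\sigma_j^2\ge\omega^{-2}$. The claim follows from Thm 3. ∎

## D Theoretical Results Related to the Lower Bounds

**Proof of Thm 2.** We use Assouad's method, modified to allow adaptive queries.

**Construction.** Let $\mathcal X=[k]\times\{\pm1\}$ with counting measure, and call the pair $(i,\pm1)$ *block $i$*. Blocks $1,\dots,r$ are *blind*, and the others are *visible*. Define block masses $\pi_i$ by spreading mass $1/2$ evenly over each group, or mass one over the visible blocks if $r=0$. Let $\mathcal P$ consist of
$$p_\theta(i,s)=\pi_i(1+s\theta_i)/2,\qquad\theta\in[-1,1]^k.$$

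Put $D=\lfloor d/(5k)\rfloor\ge1$, and let $\chi_a(u)=(-1)^{a\cdot u}$ for $a,u\in\{0,1\}^D$. A corruption is specified by offsets $\beta_i\in[-1,1]$ and keys $a_i\in\{0,1\}^D$. On input $(i,s)$ it returns $(i,u,b)$, where $u$ is uniform and $b\in\{\pm1\}$ satisfies
$$\mathbb E[b\mid u]=\sigma\,\mathbf 1\{i>r\}\,(s-\beta_i)\,\chi_{a_i}(u).\tag{12}$$

Let $\mathcal G$ consist of the functions $g(i,u,b)=\eta_i\,b\,\chi_{a_i'}(u)$, for all signs $\eta_i$ and keys $a_i'$. It has $2^{k(D+1)}$ elements, so its complexity is at most $5kD\le d$. Choosing $a'=a$ and suitable signs gives
$$\|\mathcal T(p_\theta-p_{\theta'})\|_{\mathcal G}\ge\sigma\sum_{i>r}\pi_i|\theta_i-\theta_i'|.$$
Thus every corruption (12) is $(r,\sigma)$-identifiable, with $E$ spanned by the blind blocks.

**Reduction to one block.** Let $I$ be one of the two groups, and let $h=40\varepsilon\le1/2$. Draw $\theta_i=\pm h$ independently and uniformly for $i\in I$, and set $\theta_i=0$ elsewhere. Guess the sign of $\theta_i$ from the sign of $\hat p(i,1)-\hat p(i,-1)$.

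A wrong guess contributes at least $\pi_ih\ge h/(2|I|)$ to the error. If the error is at most $\varepsilon$, at most a fraction $1/20$ of the guesses are wrong. For an accurate learner, the expected fraction of wrong guesses is therefore at most $1/5+1/20=1/4$.

Represent the black box by an infinite list of independent responses for each input. For $m\in\{0,1,\dots,\infty\}$, call a block *exhausted* if it receives more than $m$ queries. Let $W_i$ consist of the real data, all lists outside block $i$, and the first $m$ entries of both lists of block $i$. Consider the following condition.

> $(\ast)$ For each $i\in I$, conditionally on the parameters of the other blocks, the laws of $W_i$ under $\theta_i=h$ and $\theta_i=-h$ are within total variation distance $1/5$.

Under $(\ast)$, every test based on $W_i$ errs with probability at least $2/5$. One such test runs the learner and guesses arbitrarily if block $i$ becomes exhausted. Hence the expected fraction of exhausted blocks in $I$ is at least $2/5-1/4=3/20$. This is impossible for $m=\infty$. For finite $m$, it gives
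$$M\ge\tfrac3{20}(m+1)|I|.\tag{13}$$

Two sign variables with means $\mu,\mu'\in[-1/2,1/2]$ have KL divergence at most $2(\mu-\mu')^2$. Flipping $\theta_i$ therefore changes the law of the clean data by at most $8nh^2/|I|$ in KL divergence. By Pinsker's inequality, the clean data contribute at most $1/10$ to the distance in $(\ast)$ whenever $n\le c|I|/\varepsilon^2$.

**Clean samples.** If $r\ge1$, let $I$ be the blind group, and set all offsets and keys to zero. Only the clean data depend on $\theta$. If $n\le cr/\varepsilon^2$, then $(\ast)$ holds with $m=\infty$, a contradiction.

In the remaining cases, $I$ is the visible group, so $|I|\ge k/2$, and we assume $n\le ck/\varepsilon^2$.

**Corrupted samples.** Keep all offsets and keys at zero. The lists do not depend on $\theta$, and the corrupted data contribute KL divergence at most $8N\sigma^2h^2/|I|$. If $N\le ck/(\sigma\varepsilon)^2$, then $(\ast)$ again holds with $m=\infty$, a contradiction. Both arguments so far use one fixed corruption, so they also apply when it is known.

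**Queries for accuracy.** Set $\beta_i=\theta_i$ and $a_i=0$. The corrupted bit is now uniform given $(i,u)$, so $q$ does not depend on $\theta$. The $2m$ list entries of block $i$ contribute KL divergence at most $16m\sigma^2h^2$. Thus $(\ast)$ holds with $m=\lfloor c/(\sigma\varepsilon)^2\rfloor$, and (13) gives $M\ge ck/(\sigma\varepsilon)^2$.

**Queries for the discriminators.** Keep $\beta_i=\theta_i$, and draw the keys independently and uniformly. Again $q$ depends on neither $\theta$ nor the keys. Relative to uniform $(u,b)$, the $2m$ entries of block $i$ have density
$$\mathbb E_a\prod_{l=1}^{2m}\big(1+\mu_l\,b_l\,\chi_a(u_l)\big),\qquad|\mu_l|\le2\sigma.$$
Distinct parities are orthogonal. For either sign of $\theta_i$, the $\chi^2$-divergence from the uniform law is therefore
$$2^{-D}\Big(\prod_l(1+\mu_l^2)-1\Big)\le2^{-D}\big(e^{8m\sigma^2}-1\big).\tag{14}$$
For $m=\lfloor D/(800\sigma^2)\rfloor$, this is at most $1/100$. Each of the two laws is then within total variation distance $1/20$ of the uniform law, so $(\ast)$ holds. Since $kD\ge d/10$, (13) gives $M\ge cd/\sigma^2$. Averaging the two bounds on $M$ completes the proof. ∎

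**Proof of Prop 1.** Use $k'=\lfloor(k+1)/2\rfloor$ visible blocks, and let $\mathcal P$ contain all distributions on $[k']\times\{\pm1\}$. Take $D=\lfloor d/2\rfloor$. Use the corruptions (12) with $2\sigma$ in place of $\sigma$ and with at most one nonzero key.

Let $\mathcal G$ contain the discriminators above that have at most one nonzero key, together with all sign functions of $i$. It has at most $2^{k'}(k'2^D+1)$ elements, so its complexity is at most $d$ when $d\ge Ck$.

For $\delta\in U$, put $\delta_i^\pm=\delta(i,1)\pm\delta(i,-1)$. Then
$$\|\delta\|_1=\sum_i\max\{|\delta_i^+|,|\delta_i^-|\}\le\sum_i|\delta_i^+|+\sum_i|\delta_i^--\beta_i\delta_i^+|\le\Big(1+\frac1{2\sigma}\Big)\|\mathcal T\delta\|_{\mathcal G}.$$
These corruptions are therefore $(0,\sigma)$-identifiable.

Since the queries are fixed in advance, some block $i$ receives at most $M/k'$ of them in expectation. Draw a uniform sign $\theta$, and let $p_{\rm data}$ be the point mass at $(i,\theta)$. Set $\beta_i=\theta$, draw $a_i$ uniformly, and set the other offsets and keys to zero. The corrupted distribution does not depend on $(\theta,a_i)$.

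Let $m=\lfloor D/(3200\sigma^2)\rfloor$. By (14) with $2\sigma$ in place of $\sigma$, the laws of $W_i$ under the two signs are within total variation distance $1/10$. The learner thus misidentifies $\theta$ with probability at least
$$\frac9{20}-\frac{M}{k'(m+1)}.$$
An error of at most $1/2$ identifies $\theta$, so this probability is at most $1/5$. Hence $M\ge k'(m+1)/4\ge ckd/\sigma^2$. ∎
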